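# The First Minimum of the Description Length in Functional Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two stage description length of a functional data set is always smallest at the saturation boundary, and it has been suggested that one should stop at its first local minimum instead. We ask what that minimum estimates when nothing is assumed about the covariance. The answer depends on the hazard, the share of the remaining variance that is removed by the next principal component. For Gaussian curves we find sharp upper and lower bounds on the sample hazard, valid for every spectrum and for all but a vanishing fraction of the components. Asymptotically the sample hazard can be an arbitrarily small fraction of the population hazard, but it cannot fall below 0.7407… times the smallest population hazard met so far, and this constant is best possible. The first minimum therefore tracks the first minimum of the population criterion, without gap or decay conditions. We obtain the exact worst case tolerances for stopping early and for stopping late.

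**Keywords:** Description length, effective rank, Karhunen–Loève expansion, Marčenko–Pastur law, oracle, scree plot.

**JEL classification:** C14, C38

# 1 Introduction

Let $X$ be a random element of $\mathcal L^2_{[0,\tau]}$ with Karhunen–Loève expansion $X=EX+\sum_j\xi_j\rho_j$, where the scores $\xi_j$ have summable variances $\lambda_1\ge\lambda_2\ge\cdots$. To choose the number $k$ of terms to retain, Poskitt and Sengarapillai (2009) propose a description length $DL_2(k)$, the logarithm of the unexplained share of the sample variance plus a penalty of the Schwarz type. They compare it with the criterion of an oracle who knows the $\lambda_j$.

For their mass-spectroscopy data, $DL_2(k)$ falls until $k=57$, rises until $k=147$, and then falls to a global minimum at the boundary. One remedy they suggest is to take the first local minimum. Their theory does not cover this rule. Why should the first turn of the curve reflect the population when the second may not? Could sampling alone produce a first turn where the oracle is still descending steeply?

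Consistency results for related criteria suppose a fixed finite number of components (Bai and Ng, 2002; Li et al., 2013), and the analysis of scree plots by Bunea and Xiao (2015) concerns eigenvalues above an absolute noise level. Closest to our needs are relative bounds for individual eigenvalues, which hold under a relative rank condition (Jirak and Wahl, 2018) or when a suitable dimension is small compared with the sample size (Gittens and Tropp, 2011; Barzilai and Shamir, 2024). Such bounds are precise where sample and population eigenvalues are close. For a general spectrum, however, the first minimum can occur at an index proportional to the sample size, where they are not close.

We therefore study directly the ratio of an eigenvalue to the tail sum that it heads. Its reciprocal is the tail effective rank of Bartlett et al. (2020). For the leading eigenvalue a sharp upper bound on the sample ratio follows from Gordon (1985). We give sharp bounds in both directions for the later eigenvalues, and we know of no earlier bounds of this kind.

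Section 2 expresses the stopping rule in terms of these ratios. Section 3 establishes two monotonicity properties of Marčenko–Pastur quantiles. Section 4 contains the bounds and the spectra that attain them. Section 5 applies them to the turning points, and Section 6 returns to the two data sets of Poskitt and Sengarapillai. All proofs are in the Appendix.

# 2 Description Length and Hazard

**Assumption 1** *The data are $n+1$ independent copies of a Gaussian process $X$.*

Centering leaves $n$ degrees of freedom. Up to a common factor, the sample eigenvalues are distributed as the eigenvalues $l_1\ge\dots\ge l_n$ of
$$\mathbf M=\mathbf Z\boldsymbol\Lambda\mathbf Z'=\sum_i\lambda_i\mathbf z_i\mathbf z_i',$$
where the $\mathbf z_i$ are independent $N(0,\mathbf I_n)$ vectors. If the curves are recorded on a grid, of any size, the $\lambda_i$ are to be read as the eigenvalues of the covariance matrix on that grid. Ties and zeros are allowed, and the spectrum may depend on $n$.

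**Definition 1** *Let $R_k=\sum_{j>k}\lambda_j$ and $\widehat R_k=\sum_{j>k}l_j$. The population hazard, its running minimum and the sample hazard are*
$$h_k=\frac{\lambda_{k+1}}{R_k},\qquad h_k^*=\min_{0\le j\le k}h_j,\qquad \widehat h_k=\frac{l_{k+1}}{\widehat R_k},$$
*with $0/0=0$.*

The criterion is
$$DL_2(k)=\log\frac{\widehat R_k}{\widehat R_0}+k\,\frac{\log(n+1)}{n+1},\qquad 0\le k<m,$$
where $m\le n$ is the rank of the centered data.

**Proposition 1** *For every data set, $DL_2$ has its unique global minimum at $k=m-1$.*

So the agreement with the oracle asserted for $DL_2$ in Theorem 2 of Poskitt and Sengarapillai (2009) cannot hold when the oracle's minimum is interior, and some remedy is always needed.

Put $t=1-(n+1)^{-1/(n+1)}$, so that $nt=\log n+O(\log^2n/n)$. Then $DL_2(k+1)\ge DL_2(k)$ exactly when $\widehat h_k\le t$. Define
$$\widehat K=\min\{k:\widehat h_k\le t\},\qquad K(s)=\min\{k:h_k\le s\},$$
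with $\min\emptyset=\infty$. Thus $\widehat K$ is the first local minimum, and equals $m$ if the curve never turns. The oracle's first local minimum is $K(t)$, and changing the argument of $K$ amounts to changing the oracle's penalty.

# 3 Preliminary Results on Quantiles

In this section the spectrum is a finite list $\lambda_1\ge\dots\ge\lambda_p>0$. Set
$$\psi(\omega)=n\omega+\sum_i\frac{\lambda_i\omega}{\omega-\lambda_i}=n\omega+R_0+\sum_i\frac{\lambda_i^2}{\omega-\lambda_i}.\tag{1}$$
We use three known facts (Marčenko and Pastur, 1967; Silverstein, 1995; Silverstein and Choi, 1995).

* **F1.** For $\zeta$ in the upper half plane $\mathbb C^+$, the equation $\psi(\omega)=\zeta$ has exactly one solution $\omega(\zeta)\in\mathbb C^+$. It satisfies $1/\omega(\zeta)=\int(\zeta-x)^{-1}\mu(dx)$, where $\mu$ is a compactly supported measure on $[0,\infty)$ with mass $n$ and an atom $(n-p)_+$ at zero.
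* **F2.** The function $1/\omega$ extends continuously to $x>0$, where $\mu$ has density $-\pi^{-1}\operatorname{Im}\{1/\omega(x)\}$.
* **F3.** Replace $n$ by $qn$ and repeat each $\lambda_i$ $q$ times. The measure with mass $1/q$ at each eigenvalue of $\mathbf M/q$ converges weakly to $\mu$, almost surely, as $q\to\infty$.

Call $u$ *regular* if it is a non-integer in $(0,n\wedge p)$. For regular $u$ define $x(u)>0$ by $\mu(x(u),\infty)=u$, and put $x(u)=0$ for $p<u<n$. Expanding (1) at infinity gives $\int_0^nx(u)\,du=nR_0$.

**Lemma 1** *For regular $u$, the quantile $x=x(u)$ is unique and $\omega=\omega(x)$ lies in $\mathbb C^+$. With $D_i=|\omega-\lambda_i|^2$,*
$$\sum_i\frac{\lambda_i^2}{D_i}=n,\qquad x=|\omega|^2\sum_i\frac{\lambda_i}{D_i},\qquad \frac{\partial x}{\partial\lambda_i}=\frac{|\omega|^2}{D_i}.\tag{2}$$
*Moreover,*
$$\sup_{0<w<\lambda_p}\psi(w)\le x\le\big(\sqrt{n\lambda_1}+\sqrt{R_0}\big)^2.\tag{3}$$

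These relations belong to the usual Marčenko–Pastur calculus. The derivative in (2) is, after normalization, the eigenvector overlap of Ledoit and Péché (2011). The next lemma is the main step of the paper.

**Lemma 2** *Let $u<v$ be regular.*

*(a) The ratio $x(u)/x(v)$ is nondecreasing in the largest eigenvalue $\lambda_1$. If $k<u$ is an integer and $x^\circ$ is the quantile function for $n-k$ degrees of freedom and spectrum $\lambda_{k+1},\dots,\lambda_p$, then*
$$\frac{x(u)}{x(v)}\le\frac{x^\circ(u-k)}{x^\circ(v-k)}.$$

*(b) The excess of a quantile over the mean of those below it,*
$$J(u)=x(u)-\frac1{n-u}\int_u^nx(v)\,dv,$$
*is nondecreasing in every $\lambda_i$.*

Part (a) indicates that the sample hazard is largest when the components already extracted are infinitely strong. Part (b) will show that it is smallest when the variance beyond the current component is spread as thinly as possible.

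To return to the sample, write $x_j=x(j-\frac12)$.

**Lemma 3** *There are absolute constants $c_0\in(0,\frac14)$ and $n_0$ such that, for $n\ge n_0$ and with probability at least $1-1/n$,*
$$|l_j/x_j-1|\le n^{-c_0}\qquad\text{for all } j\le p\wedge(n-n^{1-c_0}).$$

Much finer estimates are known for regular spectra (Knowles and Yin, 2017). We include a proof because we need uniformity over all spectra. It follows the integration by parts method of Haagerup and Thorbjørnsen (2005) and Schultz (2005). The correction term that arises is the asymptotic mean in Bai and Silverstein (2004).

# 4 The Range of the Sample Hazard

The spectrum may now be infinite. Define
$$\Phi(y)=1+\max_{0\le\theta<1}\theta\{y+\log(1-\theta)\},\qquad \gamma_k=\frac{\sqrt n-\sqrt k}{\sqrt n+\sqrt k}.$$
The function $\Phi$ is increasing and 1-Lipschitz on $[0,\infty)$. Explicitly, $\Phi(y)=v-1+1/v$, where $v\ge1$ solves $y=v-1+\log v$. In particular
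$$\Phi(y)\ge y-\log(1+y),\qquad \Phi(y)=y-\log y+o(1)\quad(y\to\infty).\tag{4}$$
Let $\theta_*=0.7407\ldots$ solve $\theta\log(1-\theta)=-1$. Taking $\theta=\theta_*$ gives $\Phi(y)\ge\theta_*y$. Equality holds at the point $y_*\approx4.21$ for which $\theta_*$ is the maximizer.

**Theorem 1** *There are absolute constants $c>0$ and $n_1$ with the following property. Under Assumption 1, for $n\ge n_1$ and every covariance, with probability at least $1-1/n$,*
$$(1-n^{-c})\max\big\{\Phi(Nh_k^*),\ 1+\gamma_kNh_k\big\}\ \le\ N\widehat h_k\ \le\ (1+n^{-c})\big(1+\sqrt{Nh_k}\big)^2\tag{5}$$
*simultaneously for all $k$ with $R_k>0$ and $N=n-k\ge n^{1-c}$. In particular,*
$$\widehat h_k\ge(1-n^{-c})\,\theta_*\,h_k^*.\tag{6}$$

Projecting out the first $k$ scores shows that $l_{k+1}$ is at most about $(\sqrt{N\lambda_{k+1}}+\sqrt{R_k})^2$ and that $\widehat R_k$ is at most about $NR_k$. Both are upper bounds, and both can be far from the truth, so they say nothing about the ratio. The right side of (5) states that they may nevertheless be divided.

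Each of the three expressions in (5) is attained asymptotically.

**Theorem 2** *Let $n\to\infty$ with $N=n-k\ge n^{1-c}$. Let the integer $s\ge2$ and the number $h\in(0,\frac12]$ depend arbitrarily on $n$. In each case below there are spectra with the stated population hazards for which the stated event has probability tending to one.*

*(a) The hazard is $h_k=1/s$. The event is that $\widehat h_j>\frac12$ for all $j<k$ and*
$$N\widehat h_k\ge(1-n^{-c})\big(1+\sqrt{N/s}\big)^2.$$

*(b) The hazard is $h_k=h$. The event is*
$$N\widehat h_k\le(1+n^{-c})(1+2h)(1+\gamma_kNh).$$

*(c) The hazards are $h_0=\dots=h_k=h$. The event is*
$$N\widehat h_k\le(1+n^{-c})(1+2h)^2\big\{\Phi(Nh)-\log(1-e^{-(k+1)h})\big\}.$$

Taking $h=y_*/N$ and $k/N\to\infty$ in (c) shows that $\theta_*$ cannot be increased in (6).

The contrast between (b) and (6) explains why the *first* minimum is special. Take $k/n\to1$, $h\to0$ and $Nh\to\infty$ in (b). Then $\widehat h_k/h_k\to0$, so the sample criterion can rise at a point where the population hazard is any multiple of $t$. By (6), this can happen only if the population hazard has already been below about $t/\theta_*\approx1.35\,t$. This conclusion does not depend on the size of the penalty.

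# 5 Turning Points

For the Schwarz penalty the factor $1.35$ improves to $1+o(1)$, at a rate that can be found exactly.

**Theorem 3** *Fix $\rho\in(0,1)$ and $A>0$. Put $k_\rho=\lfloor(1-\rho)n\rfloor$, $L=\rho\log n$ and*
$$t_+=t\Big(1+A\,\frac{\log L}{L}\Big),\qquad t_-=t\Big(1-\frac{2A}{\sqrt L}\Big).$$
*Suppose that Assumption 1 holds and $A>1$. Then for $n\ge n_2(\rho,A)$ and every covariance, with probability at least $1-1/n$,*
$$K(t_+)\wedge k_\rho\ \le\ \widehat K\wedge k_\rho\ \le\ K(t_-)\wedge k_\rho.\tag{7}$$
*If $A<1$, each of the two inequalities fails with probability tending to one along some sequence of covariances.*

Thus the first minimum lies between the first minima of two oracles whose penalties are asymptotically equivalent to the practitioner's. When those oracles agree on a value below $k_\rho$, it is recovered exactly. The worst case tolerances are of different orders: $\log\log n/\log n$ for stopping early and $1/\sqrt{\log n}$ for stopping late.

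Theorem 1 also accounts for a second turning point.

**Corollary 1** *Suppose that Assumption 1 holds and $\lambda_j\sim Cj^{-\beta}$ with $C>0$ and $\beta>1$. Let $d_n=n/\log n$ and $0<\delta<1$. With probability tending to one, $DL_2$*

* *decreases for $k\le(1-\delta)(\beta-1)d_n$;*
* *increases for $(1+\delta)(\beta-1)d_n\le k\le n-(1+\delta)d_n$;*
* *decreases for $k\ge n-(1-\delta)d_n$.*

The first turn measures the rate of decay, since $1+\widehat K/d_n\to\beta$ in probability. To first order, the distance of the second turn from the boundary depends only on the sample size.

These results are confined to independent Gaussian curves, and we have not tried to optimize $c$. We do not treat the normalized criterion $DL_N$ of Poskitt and Sengarapillai.

# 6 Illustrations

Example 1: The mass-spectroscopy data have $n=215$, $t=0.0246$ and $\widehat K=57$. If we treat the curves as Gaussian and ignore the factors $1\pm n^{-c}$, then (5) gives $h^*_{57}\le0.033$ and $h_k>0.006$ for $k<57$. That is,
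$$K(0.033)\le57\le K(0.006).$$
The calculation is only indicative, but it displays the asymmetry in Theorem 3. The two oracle thresholds are about $1.3t$ and $t/4$.

Example 2: The Southern Oscillation data have $n=104$, $m=12$ and $t=0.043$. Since $\widehat h_k\ge1/(m-k)\ge1/12>t$, no data set of this size has an interior local minimum. The selection of the saturated model therefore carries no information about the index.

# Appendix: Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line, and $n$ is sufficiently large.

**Proof of Proposition 1:** Let $r=m-k\in[2,n]$. Then $\widehat R_k\ge rl_m=r\widehat R_{m-1}$. By concavity, $\log r\ge(r-1)\log(n+1)/n$, which exceeds the difference of the penalties. Hence $DL_2(k)>DL_2(m-1)$. □

**Proof of Lemma 1:** Using principal logarithms, put
$$\mathcal H(\omega,\zeta)=\sum_i\log(1-\lambda_i/\omega)+n\log\omega+\zeta/\omega.$$
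Since $\partial_\omega\mathcal H=\{\psi(\omega)-\zeta\}/\omega^2$, the derivative of $\mathcal H(\omega(\zeta),\zeta)$ is $1/\omega(\zeta)$. This function therefore differs from $\int\log(\zeta-x)\mu(dx)$ by a constant. Letting $\zeta\to i\infty$ shows that the constant is real.

For $x>0$, the equation $\psi(\omega(x))=x$ excludes the values $0$, $\infty$ and $\lambda_i$. Passing to the real axis gives
$$\pi\mu(x,\infty)=\operatorname{Im}\mathcal H(\omega(x),x).\tag{8}$$
When $\omega(x)$ is real, this reads
$$\mu(x,\infty)=\begin{cases}n,&\omega(x)<0,\\ \#\{i:\lambda_i>\omega(x)\},&\omega(x)>0.\end{cases}\tag{9}$$
So at a regular quantile $\omega$ is not real. The density is then positive, and the quantile is unique.

The imaginary parts of $\psi(\omega)=x$ and $\psi(\omega)/\omega=x/\omega$ give the first two identities in (2). The first identity implies
$$\operatorname{Re}\psi'(\omega)=2(\operatorname{Im}\omega)^2\sum_i\lambda_i^2/D_i^2>0,$$
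so $\omega$ is locally a smooth function of $x$ and the $\lambda_i$. As $\partial_\omega\mathcal H=0$, the derivatives of (8) in $x$ and $\lambda_i$ are $-\operatorname{Im}\omega/|\omega|^2$ and $\operatorname{Im}\omega/D_i$. Implicit differentiation gives the third identity.

For real $w$, substitute $n=\sum\lambda_i^2/D_i$ in (1) to obtain
$$x-\psi(w)=|\omega-w|^2\sum_i\frac{\lambda_i^2}{D_i(\lambda_i-w)}.$$
This is positive for $w<\lambda_p$ and negative for $w>\lambda_1$. In the latter case $\psi(w)\le nw+R_0w/(w-\lambda_1)$, and minimizing over $w$ completes (3). □

**Proof of Lemma 2:** Put $a=\operatorname{Re}\omega$ and $b=|\omega|^2$, so that $D_i=b-2a\lambda_i+\lambda_i^2$. Let $\Delta$ denote the value at $u$ minus the value at $v$. Then $\Delta x>0$ and
$$\frac{\Delta x}{\Delta\omega}=n-\sum_i\frac{\lambda_i^2}{(\omega_u-\lambda_i)(\omega_v-\lambda_i)}.$$
By (2) and the Cauchy–Schwarz inequality, the sum has modulus at most $n$. Hence $\Delta a\ge0$.

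Set $m_r=\sum_i\lambda_i^r/\{D_i(u)D_i(v)\}$. Differencing the first identity in (2) gives
$$\Delta b=2\,\Delta a\,m_3/m_2\ge0.$$
Using the second identity, and the inequalities $m_2^2\le m_1m_3$ and $m_3\le\lambda_1m_2$, we then find
$$\Delta(x/b)=-2\,\Delta a\,\frac{m_1m_3-m_2^2}{m_2}\le0,\qquad \Delta D_1=2\,\Delta a\Big(\frac{m_3}{m_2}-\lambda_1\Big)\le0.$$

(a) It follows that $\partial\log x/\partial\lambda_1=\{D_1x/b\}^{-1}$ is at least as large at $u$ as at $v$. This proves the monotonicity.

As $\lambda_1\to\infty$, the function $\psi$ converges locally uniformly on $\mathbb C^+$ to the one for $n-1$ degrees of freedom and spectrum $\lambda_2,\dots,\lambda_p$. By Hurwitz's theorem and F1, $\omega(\zeta)$ converges too. So $\mu$ converges vaguely to the reduced measure, with one unit of mass escaping to $+\infty$. For regular $u>1$, $x(u)$ therefore tends to the reduced quantile at $u-1$. Repeating this $k$ times gives the inequality.

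(b) Fix $i$ and let $\alpha(u)=\partial x(u)/\partial\lambda_i$, which is zero beyond $p$. At regular points,
$$1/\alpha=1+\lambda_i(\lambda_i-2a)/b.$$
Since $\Delta a\ge0$ and $\Delta b\ge0$, we have
$$\alpha(u)<1\ \Longrightarrow\ \alpha(v)\le\alpha(u)\quad\text{for all non-integer }v>u.\tag{10}$$
Tonelli's theorem and $\int_0^nx=nR_0$ give $\int_0^n\alpha=n$ for almost every value of $\lambda_i$. For such a value we claim that $\int_u^n\alpha\le(n-u)\alpha(u)$.

If $\alpha(u)<1$, this follows from (10). If $\alpha(u)\ge1$, then (10) forces $\alpha\ge1$ at all regular points of $(0,u)$, so $\int_u^n\alpha\le n-u$. This proves the claim, and integrating it in $\lambda_i$ proves (b). □

**Proof of Lemma 3:** In Steps 1 and 2 we suppose that $\lambda_1\le1$ and $R_0\le n$. Step 3 removes this restriction.

*Step 1: the mean resolvent.* Put $\mathbf S=\mathbf M/n$, $\mathbf G=(\zeta-\mathbf S)^{-1}$, $g=n^{-1}E\operatorname{tr}\mathbf G$ and $\omega_1=1/g$. The deterministic counterparts are $\omega_0(\zeta)=\omega(n\zeta)$ and $g_0=1/\omega_0$. With $\phi=\psi/n$ we have $\phi(\omega_0)=\zeta$.

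We work on $|\zeta|\le10$, $\operatorname{Im}\zeta\ge\eta=n^{-c_1}$, where $c_1$ is a small absolute constant. Write $O_*(B)$ for a quantity bounded by $C\eta^{-C}B$. The estimates below hold also with $20$ and $\eta/4$ in place of $10$ and $\eta$, so Cauchy's formula allows us to differentiate them.

Both $g$ and $g_0$ are transforms of probability measures on $[0,\infty)$ with mean at most one. Thus $\omega_0$ and $\omega_1$ are $O_*(1)$ and have imaginary part at least $\operatorname{Im}\zeta$.

Let $Q_i=\mathbf z_i'\mathbf G\mathbf z_i/n$ and $q_i=EQ_i$. A prime on a scalar function denotes its derivative. Gaussian integration by parts in $\mathbf z_i$ gives
$$q_i=g+\lambda_igq_i-\lambda_iq_i'/n+\lambda_i\operatorname{Cov}(n^{-1}\operatorname{tr}\mathbf G,Q_i).$$
The gradients of $n^{-1}\operatorname{tr}\mathbf G$ and $Q_i$ in $\mathbf z_j$ are, respectively,
$$\frac{2\lambda_j}{n^2}\mathbf G^2\mathbf z_j\qquad\text{and}\qquad \frac2n\Big(1_{\{i=j\}}+\frac{\lambda_j}n\mathbf z_j'\mathbf G\mathbf z_i\Big)\mathbf G\mathbf z_i.$$
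The moments of $\|\mathbf S\|$ are bounded, by (14) below. Since $\sum_j\lambda_j^2\mathbf z_j\mathbf z_j'\le n\mathbf S$, the Gaussian Poincaré inequality bounds the two variances by $O_*(n^{-2})$ and $O_*(n^{-1})$. Therefore
$$q_i=\frac{1-\lambda_i\omega_1q_i'/n}{\omega_1-\lambda_i}+O_*(n^{-3/2}).$$
As $q_i'=O_*(1)$, this first gives $q_i=(\omega_1-\lambda_i)^{-1}+O_*(1/n)$. Differentiating, $q_i'=-\omega_1'(\omega_1-\lambda_i)^{-2}+O_*(1/n)$. Substitution in the identity $\zeta g=1+n^{-1}\sum\lambda_iq_i$ yields
$$\varepsilon:=\zeta-\phi(\omega_1)=\frac{\omega_1^2\,\omega_1'\,\phi''(\omega_1)}{2n}+O_*(n^{-3/2}).$$
For small $c_1$ we have $|\varepsilon|=o(\eta)$, so F1 implies $\omega_1(\zeta)=\omega_0(\zeta-\varepsilon)$. A Taylor expansion, with $\omega_0'=1/\phi'(\omega_0)$, gives
$$n(g-g_0)=\tfrac12H'+O_*(n^{-1/2}),\qquad H=\log\phi'(\omega_0).\tag{11}$$

The inequality $\operatorname{Im}\phi(\omega_0)>0$ means that $n^{-1}\sum\lambda_i^2/|\omega_0-\lambda_i|^2<1$. Hence $\operatorname{Re}\phi'(\omega_0)>0$ and $|\operatorname{Im}H|<\pi/2$ throughout $\mathbb C^+$. By (3), the measure underlying $g_0$ lives on $[0,4]$. So $H=-\log\omega_0'$ is analytic off $[0,4]$, real on the rest of the real line, and zero at infinity. The Poisson representation of $\operatorname{Im}H$ gives
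$$H(\zeta)=\int_0^4\frac{\varrho(x)}{x-\zeta}\,dx,\qquad|\varrho|\le\tfrac12.\tag{12}$$

*Step 2: absolute errors.* Put $\delta=\eta^{1/4}$ and $r=\lceil\delta^{-2}\rceil$. For $y\in[\delta,10]$ let
$$f(x)=\frac1{1+(x/y)^{2r}}=\frac1{2r}\sum_{\zeta^{2r}=-y^{2r}}\frac{\zeta}{\zeta-x}.$$
Each pole has $|\operatorname{Im}\zeta|\ge y/r\ge\eta$. Apply (11) and (12) at the poles, using conjugation in the lower half plane. For small $c_1$,
$$\Big|E\operatorname{tr}f(\mathbf S)-\int_0^nf(x(u)/n)\,du\Big|\le\frac12\int_0^4|\varrho f'|+o(1)\le\frac13.\tag{13}$$
What matters is that this error is less than half an eigenvalue. Note that $f\ge1-n^{-2}$ on $[0,(1-\delta)y]$ and $f\le n^{-2}$ on $[(1+\delta)y,\infty)$.

First take $y=\max\{\delta,x_j/(n(1-\delta))\}$. By (13), $E\operatorname{tr}f(\mathbf S)\ge n-j+\frac16-\frac1n$. The trace is always at most $n$, and is at most $n-j+\frac1n$ when $l_j>n(1+\delta)y$. Hence
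$$P\{l_j\le n(1+\delta)y\}\ge1/(8n).$$

Next, if $x_j\ge2n\delta$, take $y=x_j/(n(1+\delta))$. Then $E\operatorname{tr}f(\mathbf S)\le n-j+\frac56+\frac1n$. The trace is nonnegative, and is at least $n-j+1-\frac1n$ when $l_j<n(1-\delta)y$. Hence
$$P\{l_j\ge n(1-\delta)y\}\ge1/(8n).$$
If $x_j<2n\delta$ we use only $l_j\ge0$.

The variable $\sqrt{l_j}$ is a 1-Lipschitz function of $\mathbf Z$. It is therefore within $4\sqrt{\log n}$ of its mean with probability at least $1-2n^{-8}$. That event meets both events above, so on it $|l_j-x_j|\le Cn\delta$.

*Step 3: arbitrary spectra.* We use the following consequences of Gordon's inequalities and Gaussian concentration (Gordon, 1985; Davidson and Szarek, 2001). Let $\mathbf Y$ be an $n\times q$ standard Gaussian matrix, and let $\mathbf D\ge0$ be diagonal with largest entry $\lambda$ and trace $R$. Write $\sigma_i$ for the $i$th singular value. Each of the following holds with probability at least $1-e^{-s^2/2}$:
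$$\begin{aligned}\sigma_1(\mathbf Y\mathbf D^{1/2})&\le\sqrt R+\sqrt\lambda(\sqrt n+s),\\ \sigma_n(\mathbf Y\mathbf D^{1/2})&\ge\sqrt{R-\lambda}-\sqrt\lambda(\sqrt n+s),\\ \sigma_q(\mathbf Y)&\ge\sqrt n-\sqrt q-s.\end{aligned}\tag{14}$$

Set $c_0=c_1/32$. Fix $j\le p$ with $\nu=1-j/n\ge n^{-c_0}$, and scale the spectrum so that $\max(\lambda_j,R_{j-1}/n)=1$. Let $\mathbf X_2$ consist of columns $j,\dots,p$ of $\mathbf Z\boldsymbol\Lambda^{1/2}$. Let $\sigma$ be the least singular value of the first $j$ columns of $\mathbf Z$. Except with probability $Ce^{-\nu^2n/C}$,
$$l_j\le\|\mathbf X_2\|^2\le9n,\qquad\sigma^2\ge\nu^2n/16,\qquad l_j\ge\nu^2n/C.$$
For the last bound, use $l_j\ge\lambda_j\sigma^2$ if $\lambda_j\ge1/100$. Otherwise $R_{j-1}=n$, and $l_j\ge\sigma_n(\mathbf X_2)^2\ge n/4$.

Cap the spectrum at $\kappa=\delta^{-1/2}$ by setting $\widetilde\lambda_i=\lambda_i\wedge\kappa$. Only indices $i<j$ are affected. By the min-max theorem there is a $j$-dimensional subspace of $\mathbb R^p$ on which $\mathbf w'\boldsymbol\Lambda^{-1}\mathbf w\le\|\mathbf Z\mathbf w\|^2/l_j$. On this subspace the vector $\mathbf w_1$ of the first $j-1$ coordinates satisfies
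$$\sigma\|\mathbf w_1\|\le\|\mathbf Z\mathbf w\|+\|\mathbf X_2\|(\mathbf w'\boldsymbol\Lambda^{-1}\mathbf w)^{1/2}\le2\|\mathbf X_2\|\,\|\mathbf Z\mathbf w\|/\sqrt{l_j}.$$
Also $\mathbf w'\widetilde{\boldsymbol\Lambda}^{-1}\mathbf w\le\mathbf w'\boldsymbol\Lambda^{-1}\mathbf w+\|\mathbf w_1\|^2/\kappa$. A second use of the min-max theorem gives
$$\widetilde l_j\le l_j\le\Big(1+\frac{C}{\kappa\nu^2}\Big)\widetilde l_j.\tag{15}$$

The same argument applies in the $q$-fold model of F3, with $q$ even, at index $q(j-\frac12)$. Letting $q\to\infty$ proves (15) for $\widetilde x_j$ and $x_j$.

Finally, Step 2 applies to $\widetilde\lambda/(2\kappa)$ and gives $|\widetilde l_j-\widetilde x_j|\le C\kappa n\delta$. Combining these bounds,
$$|l_j/x_j-1|\le C\delta^{1/2}\nu^{-2}\le Cn^{-2c_0}.$$
A union bound over $j$ completes the proof. □

**Proof of Theorem 1:** It suffices to treat finite spectra. Indeed, under truncation at $p\to\infty$ the hazards converge almost surely, and the probability bound passes to the limit by Fatou's lemma.

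Take $c=c_0/3$. Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a factor $1+O(n^{-2c})$. Let $S_k=\sum_{k<j\le n}x_j$.

*Reduction to quantiles.* The terms with $j>n-n^{1-c_0}$ are the smallest in both $S_k$ and $\widehat R_k$, so they contribute a fraction $O(n^{1-c_0}/N)$ of each. On the event of Lemma 3, therefore,
$$\widehat R_k\approx S_k,\qquad\widehat h_k\approx x_{k+1}/S_k.\tag{16}$$

Let $\mathbf P$ project onto the orthogonal complement of $\mathbf z_1,\dots,\mathbf z_k$. Ky Fan's principle gives $\widehat R_k\le\operatorname{tr}\mathbf P\mathbf M$, with equality if $k=0$. This trace has mean $NR_k$ and variance at most $2NR_k^2$. With probability at least one half it is thus within a factor $1\pm2/\sqrt N$ of its mean. Since the quantiles are nonrandom, we deduce
$$S_k\lesssim NR_k,\qquad\sum_{j=1}^Nx_j^\circ\approx NR_k.\tag{17}$$
The second relation is the equality case, applied to the reduced model of Lemma 2(a), where the relative error is $O(N^{-c_0})$.

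*Upper bound.* By Lemma 2(a), (3) and (17),
$$\frac{x_{k+1}}{S_k}\le\frac{x_1^\circ}{\sum_jx_j^\circ}\lesssim\frac{(\sqrt{N\lambda_{k+1}}+\sqrt{R_k})^2}{NR_k}.$$
With (16), this is the right side of (5).

*Lower bound.* Let $x^\bullet$, $J^\bullet$ and $\psi^\bullet$ refer to $n$ degrees of freedom and the spectrum $\lambda_1,\dots,\lambda_{k+1}$. Put
$$\Psi=\sup_{0<w<\lambda_{k+1}}\psi^\bullet(w),\qquad\psi^\bullet(w)=w\Big\{N-1-\sum_{i\le k+1}\frac w{\lambda_i-w}\Big\}.\tag{18}$$
Take $u=k+\frac12$ and decrease $\lambda_{k+2},\dots,\lambda_p$ to zero. The measures converge weakly, by Hurwitz's theorem, and their supports stay bounded. By Lemma 2(b) and (3),
$$J(u)\ge J^\bullet(u)\ge(1-1/N)\,x^\bullet(u)\ge(1-1/N)\Psi.$$
The middle inequality holds because $x^\bullet$ is decreasing and vanishes beyond $k+1$.

Monotonicity also gives $\int_u^nx\ge S_k-x_{k+1}$. Hence $(N+1)x_{k+1}\ge S_k+(N-1)\Psi$, and by (16) and (17),
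$$N\widehat h_k\gtrsim1+\Psi/R_k.\tag{19}$$

It remains to bound $\Psi$ in two ways. First, replacing each $\lambda_i$ in (18) by $\lambda_{k+1}$ gives
$$\Psi\ge\lambda_{k+1}(\sqrt n-\sqrt{k+1})^2\approx\lambda_{k+1}\gamma_kN.$$
This proves the bound $1+\gamma_kNh_k$.

Second, put $h=h_k^*$ and $y=Nh$. For $j\le k$ we have $R_{j+1}\le e^{-h}R_j$ and $\lambda_{j+1}\ge hR_j$. Thus $\lambda_{k+1-r}\ge hR_ke^{rh}$ for $0\le r\le k$. For $0<\theta<1$, comparison with an integral gives
$$\sum_{r\ge0}\frac\theta{e^{rh}-\theta}\le\frac\theta{1-\theta}-\frac{\log(1-\theta)}h.$$
Taking $w=\theta hR_k$ in (18), we obtain
$$\Psi/R_k\ge\theta\Big\{y+\log(1-\theta)-\frac h{1-\theta}\Big\}.$$
Let $\theta_y$ be the maximizer defining $\Phi(y)$, put $\epsilon=N^{-1/2}$, and choose $\theta=(1-\epsilon)\theta_y$. Then $h/(1-\theta)\le\epsilon y$. Since $y\le2\Phi(y)$,
$$1+\Psi/R_k\ge(1-\epsilon)\Phi(y)-\epsilon y\ge(1-3\epsilon)\Phi(y).$$
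Together with (19) this completes (5). Inequality (6) follows from $\Phi(y)\ge\theta_*y$. □

**Proof of Theorem 2:** (a) Take $\lambda_j=B^{k+1-j}$ for $j\le k$, followed by $s$ ones. Let $B\to\infty$ with $n$ fixed. Then $\widehat h_j\to1$ for $j<k$, and $l_{k+1},\dots,l_n$ converge to the eigenvalues of $\mathbf P\mathbf M\mathbf P$ on the range of $\mathbf P$. This is a standard Wishart matrix with dimensions $N$ and $s$, whose trace is $\chi^2_{Ns}$.

By Ledoux and Rider (2010, Theorem 2), its largest eigenvalue is below $(1-\epsilon)(\sqrt N+\sqrt s)^2$ with probability at most $C\exp(-Ns\epsilon^3/C)$, for $0<\epsilon\le1$. Take $\epsilon=N^{-1/4}$, and then $B$ sufficiently large.

(b) and (c). Fix $\lambda_1,\dots,\lambda_{k+1}$ with $\lambda_{k+1}=h$. Follow them by $q$ eigenvalues equal to $(1-h)/q$, so that $R_k=1$. As $q\to\infty$,
$$\mathbf M\to\mathbf M^\bullet+(1-h)\mathbf I,\qquad \mathbf M^\bullet=\sum_{i\le k+1}\lambda_i\mathbf z_i\mathbf z_i'.$$
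In the limit, $N\widehat h_k\le1+l^\bullet_{k+1}/(1-h)$.

We claim that $l_{k+1}^\bullet\lesssim\Psi$ with probability tending to one. Let $e=\lim_{v\uparrow k+1}x^\bullet(v)$. For $0<x<e$ the density vanishes and $\mu^\bullet(x,\infty)=k+1<n$. By (9), $0<\omega^\bullet(x)<\lambda_{k+1}$, so $x\le\Psi$. Thus $e\le\Psi$.

Now apply Lemma 2(a) to $x^\bullet$. The reduced model has the single eigenvalue $h$, and by (3) its regular quantiles lie between $h(\sqrt N-1)^2$ and $h(\sqrt N+1)^2$. Hence
$$x^\bullet(k+\tfrac12)\le\Big(\frac{\sqrt N+1}{\sqrt N-1}\Big)^2e.$$
Lemma 3 now proves the claim. For $q$ sufficiently large we therefore have, with probability tending to one,
$$N\widehat h_k\le(1+n^{-c})(1+2h)(1+\Psi).$$

For (b), take $\lambda_1=\dots=\lambda_{k+1}=h$. Then $\Psi=h(\sqrt n-\sqrt{k+1})^2\le\gamma_kNh$.

For (c), take $\lambda_{k+1-r}=he^{r\bar h}$, where $\bar h=-\log(1-h)\in[h,h+h^2]$. Then $h_0=\dots=h_k=h$, and
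$$\sum_{r=0}^k\frac\theta{e^{r\bar h}-\theta}\ge\frac1{\bar h}\log\frac{1-\theta e^{-(k+1)\bar h}}{1-\theta}.$$
Inserting this in (18) with $w=\theta h$ gives
$$1+\Psi\le\Phi(N\bar h)-\log(1-e^{-(k+1)h}).$$
Finally, $\Phi(N\bar h)\le\Phi(Nh)+Nh^2\le(1+2h)\Phi(Nh)$. □

**Proof of Theorem 3:** Let $A>1$ and work on the event of Theorem 1. For $k<k_\rho$ we have $N\ge\rho n$.

If $k<K(t_+)\wedge k_\rho$, then $h_k^*>t_+$ and $Nt_+\ge L$. By (4) and (5),
$$\widehat h_k\ge(1-n^{-c})\,t_+\Big(1-\frac{\log(1+L)}L\Big)>t.$$
This gives the left inequality in (7).

If $k=K(t_-)<k_\rho$, then either $R_k=0$, in which case $\widehat h_k=0$, or
$$\widehat h_k\le(1+n^{-c})\big(\sqrt{t_-}+(\rho n)^{-1/2}\big)^2=t\Big(1-\frac{2(A-1)+o(1)}{\sqrt L}\Big)<t.$$
This gives the right inequality.

Now let $A<1$ and $k=k_\rho-1$. In Theorem 2(a) take $s=\lceil1/t_-\rceil$, so that $K(t_-)\le k$. With probability tending to one, $\widehat h_j>t$ for $j<k$ and
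$$\widehat h_k\ge t\Big(1+\frac{2(1-A)+o(1)}{\sqrt L}\Big)>t.$$
Hence $\widehat K\ge k_\rho$, and the right inequality fails.

In Theorem 2(c) take $h=t(1+A'\log L/L)$ with $A<A'<1$. Then $K(t_+)\ge k_\rho$, $Nh\sim L$ and $kh\to\infty$. By (4), with probability tending to one,
$$\widehat h_k\le h\Big(1-(1+o(1))\frac{\log L}L\Big)<t.$$
Hence $\widehat K<k_\rho$, and the left inequality fails. □

**Proof of Corollary 1:** Here $h_k\sim(\beta-1)/k$ and $t\sim1/d_n$. Thus $K(t_+)\sim(\beta-1)d_n$, and Theorem 3 gives the first range.

On the second range, (5) gives, uniformly,
$$\sqrt{\widehat h_k}\le(1+o(1))\Big\{\sqrt{(\beta-1)/k}+(n-k)^{-1/2}\Big\}.$$
The expression in braces is convex in $k$. At both ends of the range it is asymptotic to $\{(1+\delta)d_n\}^{-1/2}$. So $\widehat h_k<t$ throughout.

On the third range, $\widehat h_k\ge1/(n-k)>t$. □
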